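# Formal Privacy Guarantees for Neural Network Queries from Average Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

In cloud based inference, a user sends a learned encoding of their data to an untrusted server. A recent framework certifies such an encoder through its local Lipschitz constant, which is NP-hard to compute and is determined by the worst point of a neighborhood. We show that an average suffices. For log-concave embeddings, every mechanism whose log-likelihood gradient has mean norm $s$ is within average total variation $4s/\epsilon$ of a mechanism with pure $\epsilon$-metric privacy on all inputs. This holds for every norm, dimension and output space. More precisely, if the gradient norm exceeds $a$ by little on average, then every privacy level above $2a$ is attainable, and the factor 2 is optimal. As consequences, output noise can be calibrated by backpropagation on samples, the best private classification error equals the best adversarially robust error up to a factor of 9, and pure Euclidean privacy composes at the square-root rate after a small modification. We also prove that resistance to reconstruction, the goal of adversarial representation learning, yields formal privacy.

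## 1. Introduction

Private inference systems pass a user's data through an *obfuscator*, a neural network trained by Adversarial Representation Learning (ARL) to hinder reconstruction. Anonymous (n.d.), which we call the source paper, gives a trained obfuscator a formal guarantee. It computes the Lipschitz constant of the network on a ball around the user's embedding, and then applies Propose-Test-Release (PTR) (Dwork & Lei, 2009). Its motivating hypothesis is that an obfuscator which is hard to invert is also stable, and so is cheap to privatize.

There is a gap between this hypothesis and the certificate. Training controls averages over the data, while a Lipschitz constant is a supremum over a ball. In high dimension, a small ball around a typical input contains very atypical points, where the network can be arbitrarily steep. Another line of work does use an average, the Fisher information of the encoder (Hannun et al., 2021; Maeng et al., 2023). It obtains lower bounds on reconstruction error, but not indistinguishability.

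We close this gap. A mechanism that leaks little *infinitesimally and on average* can be repaired into one that is private *for all pairs of inputs*, with $\delta=0$ and no abstention. The repair rarely changes the output. Its accuracy depends on the data distribution, but its privacy does not.

Our main setting is a log-concave embedding, such as the Gaussian prior toward which a variational autoencoder is trained. Other distributions incur an explicit extra term. The certificate can be estimated by sampling. The repair is a convex optimization over functions, and we do not claim to compute it in polynomial time.

Sec 2 gives the definitions, Sec 3 the main theorem and its optimality, and Sec 4 the applications. Related work is in Sec A and proofs are in Sec B. Our contributions are:

- We bound the distance of a mechanism from pure metric privacy by its average log-likelihood gradient. The bound is dimension-free and its threshold is sharp.
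- We replace the local Lipschitz constant by an average that can be exponentially smaller, and prove a precise form of the hypothesis linking ARL to privacy.
- We characterize the error of private classification up to an absolute constant, and obtain square-root composition for pure privacy.

## 2. Privacy Definition

The private input is an embedding $x\in\mathbb R^d$. Distances are measured in an arbitrary norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$. The experiments of the source paper use $\ell_\infty$. A mechanism $\mathcal M$ is a Markov kernel from $\mathbb R^d$ to a standard Borel space. We call it **$\epsilon$-private** if
$$\mathbb P(\mathcal M(x)\in E)\le e^{\epsilon\|x-x'\|}\,\mathbb P(\mathcal M(x')\in E)\tag{1}$$
for all $x,x'\in\mathbb R^d$ and all events $E$. This is the $d_{\mathcal X}$-privacy of Chatzikokolakis et al. (2013).

The source paper's $(\epsilon,\delta,R)$-semantic neighborhood privacy asks that $\mathbb P(\mathcal M(x)\in E)\le e^\epsilon\,\mathbb P(\mathcal M(x')\in E)+\delta$ whenever $\|x-x'\|\le R$. Thus (1) gives that guarantee with parameters $(\epsilon R,0,R)$ for every $R$ at once.

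### 2.1. Distance to privacy and the score

Let $X$ be a random embedding. The **distance to privacy** of $\mathcal M$ is
$$D_\epsilon(\mathcal M)=\inf_{\mathcal M'\ \epsilon\text{-private}}\ \mathbb E_X\,\mathrm{TV}\big(\mathcal M(X),\mathcal M'(X)\big),$$
where total variation is taken conditionally on $X$. A bound $D_\epsilon(\mathcal M)<\eta$ can be used in two ways.

1. *Deploy $\mathcal M'$.* Every user gets (1), and any expected loss with values in $[0,1]$ changes by at most $\eta$.
2. *Deploy $\mathcal M$ unchanged.* By Markov's inequality, the inputs with $\mathrm{TV}(\mathcal M(x),\mathcal M'(x))\le\delta$ have probability at least $1-\eta/\delta$. On all pairs of such inputs, $\mathcal M$ has $(\epsilon R,(1+e^{\epsilon R})\delta,R)$-semantic neighborhood privacy.

We call $\mathcal M$ **regular** if it has a jointly measurable density $p(x,y)$, with respect to a $\sigma$-finite measure $\nu$ on outputs, that is locally Lipschitz in $x$ for each $y$. If $X$ has a density and $Y\sim\mathcal M(X)$, the **score** is the random variable
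$$S=\|\nabla_x\log p(X,Y)\|_*.$$
An $\epsilon$-private regular mechanism has $S\le\epsilon$ almost surely (see Koufogiannis et al., 2015). We prove a converse that needs only an average of $S$.

## 3. Formally verifying Privacy from the score

**Setup:** Let $\mu$ be a probability measure on $\mathbb R^d$ with a log-concave density. Write $t_+=\max(t,0)$, and consider the convex cone
$$\mathcal C_b=\{q:\mathbb R^d\to[0,\infty)\ :\ q(x)\le e^{b\|x-x'\|}q(x')\text{ for all }x,x'\}.$$
The repair has two steps.

1. For each output $y$, approximate $p(\cdot,y)$ in $L^1(\mu)$ by a positive function $Q(\cdot,y)\in\mathcal C_{\epsilon/2}$.
2. On input $x$, sample $y$ with density proportional to $Q(x,y)$.

The result is always $\epsilon$-private. The difficulty is to bound the error of the first step. Integrating the gradient between two typical points fails, because the segment joining them may cross a region of negligible probability.

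**Reduction to one dimension:** We let the best approximation choose the segments. Its logarithm is the potential of an optimal transport problem, and $\mu$ decomposes into log-concave measures on the transport rays. On each ray we use the following inequality.

**Lemma 3.1.** *Let $w$ be positive and log-concave on a bounded interval $(\alpha,\beta)$. Let $h$ be measurable with $|h|\le1$, and suppose that $H(t)=\int_t^\beta hw$ is nonnegative with $H(\alpha)=0$. Then for every Lipschitz $u\ge0$ and every $\kappa>0$,*
$$\int_\alpha^\beta huw\le\frac2\kappa\int_\alpha^\beta(u'+\kappa u)_+\,w .$$

The constant does not depend on the interval or on $w$, so the inequality can be integrated over all rays.

**Lemma 3.2.** *Let $0\le a<b$, and let $p\in L^1(\mu)$ be nonnegative and locally Lipschitz. Then*
$$\inf_{q\in\mathcal C_b}\int|p-q|\,d\mu\le\frac2{b-a}\int\big(\|\nabla p\|_*-ap\big)_+\,d\mu .$$

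**Combining the outputs:** Both sides of Lemma 3.2 are homogeneous of degree one in $p$. Rare outputs therefore contribute proportionally little, and the number of outputs does not enter.

**Theorem 3.3.** *Let $X\sim\mu$ and let $\mathcal M$ be regular. For all $a\ge0$ and $\epsilon>2a$,*
$$D_\epsilon(\mathcal M)\le\frac{4\,\mathbb E(S-a)_+}{\epsilon-2a}.\tag{2}$$
*In particular, $D_\epsilon(\mathcal M)\le4\,\mathbb ES/\epsilon$.*

*More generally, if $X$ has a locally Lipschitz density $\omega$ with respect to $\mu$, then (2) holds with $S$ replaced by $\|\nabla_x\log p(X,Y)+\nabla\log\omega(X)\|_*$.*

For the Euclidean norm, $\mathbb ES^2=\mathbb E\operatorname{tr}I(X)$, where $I(x)$ is the Fisher information matrix of $\mathcal M$. For $X\sim\mu$ we obtain
$$D_\epsilon(\mathcal M)\le\frac4\epsilon\sqrt{\mathbb E\operatorname{tr}I(X)}.$$
An average Fisher information guarantee is thus a pure privacy guarantee up to a small modification of the mechanism.

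**Optimality:** The threshold $2a$ and the rate $1/\epsilon$ cannot be improved, and some hypothesis on the data is necessary.

**Theorem 3.4.**

*(i) Let $0<\epsilon<2a$. There are $\sigma>0$ and regular mechanisms $\mathcal M_d$ on $(\mathbb R^d,\ell_\infty)$ such that, for $X\sim N(0,\sigma^2I_d)$ and $d\to\infty$,*
$$\mathbb E(S-a)_+\to0\qquad\text{but}\qquad\liminf D_\epsilon(\mathcal M_d)>0 .$$

*(ii) For every $\epsilon\ge1$ there is a regular mechanism, with $X$ uniform on $[-1,1]$, such that $\mathbb ES=1$ and $D_\epsilon\ge1/(5\epsilon)$.*

*(iii) For every $\epsilon>0$ there is a regular mechanism, with $X$ uniform on a union of two intervals, such that $S=0$ and $D_\epsilon\ge1/3$.*

## 4. Applications

Throughout this section $X$ is log-concave.

**Calibrating output noise:** Let $f:\mathbb R^d\to\mathbb R^k$ be a locally Lipschitz network with Jacobian $J_f$. The source paper adds Laplace noise scaled to the local Lipschitz constant into $\ell_1$, which is
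$$\operatorname*{ess\,sup}_{\|x'-x\|\le R}\ \max_{\xi\in\{\pm1\}^k}\|J_f(x')^\top\xi\|_* .$$
Both maximizations can be replaced by sampling. Let $\xi$ be a uniform sign vector independent of $X$, and set $G=\|J_f(X)^\top\xi\|_*$.

**Corollary 4.1.** *Let $\mathcal M(x)=f(x)+\mathsf{Lap}(\lambda)^k$. Then $D_\epsilon(\mathcal M)\le4\,\mathbb EG/(\lambda\epsilon)$. If $\lambda=4\Delta/\epsilon$, then also*
$$D_\epsilon(\mathcal M)\le2\,\mathbb E(G/\Delta-1)_+ .$$

**Comparison with local Lipschitz calibration:** One neuron makes the gain exponential. Take the $\ell_\infty$ norm, $X\sim N(0,I_d)$, and any scalar 1-Lipschitz network $f_0$. With $\bar x$ the mean coordinate, let
$$f(x)=f_0(x)+e^{\sqrt d/4}\,\big(\bar x-d^{-1/4}\big)_+ .$$
Since $\mathbb P(\bar X>d^{-1/4})\le e^{-\sqrt d/2}$, noise of scale $4/\epsilon$ gives $D_\epsilon\le2e^{-\sqrt d/4}$.

For any fixed $R>0$, however, the ball of radius $R$ around $X$ meets $\{\bar x>d^{-1/4}\}$ with probability tending to one. The Lipschitz constant on that ball is then at least $e^{\sqrt d/4}-1$. Calibrating to it forces either abstention or exponentially large noise.

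**Computational tractability:** One sample of $G$ costs one backward pass. Suppose $G\le B$, where $B$ may be a crude product of layer norms. Let $\hat m$ be the mean of $n$ independent samples of $(G-\Delta)_+$, for a fixed $\Delta$. By the multiplicative Chernoff bound, with probability at least $1-\beta$,
$$\mathbb E(G-\Delta)_+\le2\hat m+\frac{2B\ln(1/\beta)}n .$$
The worst-case bound $B$ therefore determines the number of samples needed, and not the noise.

**Privacy-Utility Trade-off:** Let $C$ be a label in a finite set, jointly distributed with $X$. Define
$$\mathrm{Priv}(\epsilon)=\inf_{\mathcal M\ \epsilon\text{-private}}\mathbb P(\mathcal M(X)\ne C),$$
$$\mathrm{Rob}(r)=\inf_c\ \mathbb P\big(c(x')\ne C\text{ for some }x'\text{ with }\|x'-X\|<r\big),$$
where $c$ ranges over deterministic classifiers. The first quantity is the best error of any private pipeline. The second is the best adversarially robust error.

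**Corollary 4.2.** *For all $\epsilon,r>0$,*
$$\frac{\mathrm{Rob}(r)}{1+e^{2\epsilon r}}\le\mathrm{Priv}(\epsilon)\le\Big(1+\frac8{\epsilon r}\Big)\mathrm{Rob}(r).$$
*In particular, $\mathrm{Priv}(\epsilon)$ and $\mathrm{Rob}(1/\epsilon)$ are within a factor of 9. Moreover, every $(1,1/4,R)$-semantic neighborhood private classifier has error at least $\mathrm{Priv}(1/R)/100$.*

The lower bound is the argument of Lecuyer et al. (2019). The upper bound is new. For $K$ classes and target error $\eta$, the usual analysis of the exponential mechanism asks for a margin of order $\log(K/\eta)/\epsilon$, and PTR asks for $\log(1/\delta)/\epsilon$. On log-concave data neither logarithm is needed.

**Repeated queries:** Scores of successive releases form a martingale, so they partly cancel.

**Corollary 4.3.** *Take the Euclidean norm. Let $\mathcal M$ release $Y_1,\dots,Y_T$, where the conditional log-density of each $Y_j$ given the earlier outputs is $\epsilon_0$-Lipschitz in $x$. For $0<\eta\le e^{-2}$,*
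$$D_\epsilon(\mathcal M)\le\eta\qquad\text{at}\qquad\epsilon=4\epsilon_0\sqrt{2T\ln(1/\eta)} .$$

This is the rate of advanced composition (Dwork et al., 2010). After repairing the whole transcript, the failure probability is charged to utility and the privacy guarantee is pure.

**Does resistance to reconstruction give formal privacy?** The threat model of the source paper concedes coarse information and protects fine detail. To formalize this, let the embedder output $x+\sigma Z$ with $Z\sim N(0,I_d)$, as a variational autoencoder with fixed variance does. Let $f$ be any measurable obfuscator, and put $\mathcal M(x)=f(x+\sigma Z)$. An adversary sees the coarse input $X$ and the encoding $Y$, and guesses the direction of the detail $Z$. Its best advantage is
$$\mathrm{Adv}=\sup_{v:\ \|v(\cdot,\cdot)\|\le1}\mathbb E\,\langle v(X,Y),Z\rangle .$$

**Corollary 4.4.** *We have $D_\epsilon(\mathcal M)\le4\,\mathrm{Adv}/(\sigma\epsilon)$. Conversely, if $\mathcal M$ is $\epsilon$-private, then $\mathrm{Adv}\le\sigma\epsilon$.*

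Without obfuscation, $\mathrm{Adv}$ is of order $d$ for the $\ell_\infty$ norm. Training that lowers it lowers the certified privacy parameter in proportion, even if $f$ is discontinuous.

## 5. Conclusion

On log-concave embeddings, the average score of a mechanism controls its distance from pure metric privacy, with a sharp threshold and no dependence on the dimension. The quantities that training acts on, namely average gradients, robust error and reconstruction advantage, are therefore enough to obtain worst-case privacy.

## References

Ambrosio, L., Bruè, E., and Trevisan, D. Lusin-type approximation of Sobolev by Lipschitz functions, in Gaussian and RCD(K,∞) spaces. arXiv:1712.06315, 2017.

Anonymous. Formal privacy guarantees for neural network queries by estimating local Lipschitz constant. Manuscript, n.d.

Asi, H., Ullman, J., and Zakynthinou, L. From robustness to privacy and back. *ICML*, 2023.

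Barnes, L. P., Chen, W.-N., and Özgür, A. Fisher information under local differential privacy. arXiv:2005.10783, 2020.

Blum, A., Dick, T., Manoj, N., and Zhang, H. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. *JMLR*, 2020.

Borgs, C., Chayes, J., Smith, A., and Zadik, I. Private algorithms can always be extended. arXiv:1810.12518, 2018.

Cavalletti, F. and Mondino, A. Sharp and rigid isoperimetric inequalities in metric-measure spaces with lower Ricci curvature bounds. *Inventiones Mathematicae*, 2017.

Chatzikokolakis, K., Andrés, M. E., Bordenabe, N. E., and Palamidessi, C. Broadening the scope of differential privacy using metrics. *PETS*, 2013.

Dixit, K., Jha, M., Raskhodnikova, S., and Thakurta, A. Testing the Lipschitz property over product distributions with applications to data privacy. *TCC*, 2013.

Dwork, C. and Lei, J. Differential privacy and robust statistics. *STOC*, 2009.

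Dwork, C., Rothblum, G. N., and Vadhan, S. Boosting and differential privacy. *FOCS*, 2010.

Hannun, A., Guo, C., and van der Maaten, L. Measuring data leakage in machine-learning models with Fisher information. *UAI*, 2021.

Hopkins, S. B., Kamath, G., Majid, M., and Narayanan, S. Robustness implies privacy in statistical estimation. *STOC*, 2023.

Hwang, S., Li, Y., and Maeng, K. Spectrum-aware bounds on invertibility for privacy-enhancing instance encoding. arXiv:2608.23382, 2026.

Jordan, M. and Dimakis, A. G. Exactly computing the local Lipschitz constant of ReLU networks. *NeurIPS*, 2020.

Klartag, B. Needle decompositions in Riemannian geometry. *Memoirs of the AMS*, 2017.

Koufogiannis, F., Han, S., and Pappas, G. J. Optimality of the Laplace mechanism in differential privacy. arXiv:1504.00065, 2015.

Lecuyer, M., Atlidakis, V., Geambasu, R., Hsu, D., and Jana, S. Certified robustness to adversarial examples with differential privacy. *IEEE S&P*, 2019.

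Ledoux, M. Spectral gap, logarithmic Sobolev constant, and geometric bounds. *Surveys in Differential Geometry*, 2004.

Liang, Y. and Yi, K. Smooth sensitivity for geo-privacy. *CCS*, 2024.

Linder, E., Raskhodnikova, S., Smith, A., and Steinke, T. Privately evaluating untrusted black-box functions. arXiv:2503.19268, 2025.

Maeng, K., Guo, C., Kariyappa, S., and Suh, G. E. Bounding the invertibility of privacy-preserving instance encoding using Fisher information. *NeurIPS*, 2023.

McSherry, F. and Talwar, K. Mechanism design via differential privacy. *FOCS*, 2007.

Nissim, K., Raskhodnikova, S., and Smith, A. Smooth sensitivity and sampling in private data analysis. *STOC*, 2007.

Ohta, S. Needle decompositions and isoperimetric inequalities in Finsler geometry. *Journal of the Mathematical Society of Japan*, 2018. arXiv:1506.05876.

Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

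Shaposhnikov, A. A note on Lusin-type approximation of Sobolev functions on Gaussian spaces. arXiv:1908.10183, 2019.

## A. Related Work

**Data-dependent calibration** began with smooth sensitivity (Nissim et al., 2007) and PTR. Metric versions appear in Liang & Yi (2024) and in the source paper, which uses the exact solver of Jordan & Dimakis (2020). Linder et al. (2025) privatize black-box functions of datasets. The accuracy guarantees of these methods require good behavior throughout a neighborhood of the input. Closer in spirit to our work, Dixit et al. (2013) test privacy on typical datasets by testing whether log-probabilities are Lipschitz on the hypercube. Their bounds grow with the dimension.

**Fisher information** was proposed as a leakage measure by Hannun et al. (2021), and applied to instance encoding by Maeng et al. (2023). Hwang et al. (2026) give further bounds on invertibility. The conclusions in this line concern reconstruction error. Barnes et al. (2020) bound Fisher information under local privacy, and Theorem 3.3 goes in the opposite direction.

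**Input smoothing** gives a weaker form of the case $a=0$ for Gaussian data and the Euclidean norm. Indeed, the Ornstein–Uhlenbeck semigroup satisfies $\|p-P_tp\|_1\le O(\sqrt t)\|\nabla p\|_1$ (Ledoux, 2004). The resulting privacy is only approximate. For $\ell_\infty$, smoothing loses a factor of order $\sqrt d$ (Blum et al., 2020).

**Robustness and privacy** are connected for statistical estimation by Hopkins et al. (2023) and Asi et al. (2023). Their pure-privacy conversions pay for the log-volume of the output space. Corollary 4.2 concerns a single log-concave input and has no such term.

**Lipschitz approximation** of Sobolev functions in Gaussian space was studied by Ambrosio et al. (2017) and Shaposhnikov (2019). Those results do not apply directly here, because $\log p(\cdot,y)$ must be controlled under the posterior of $X$ given $y$, which need not be Gaussian or log-concave. Our main tool is localization along transport rays, due to Klartag (2017) and extended by Cavalletti & Mondino (2017) and Ohta (2018). The normalization step is that of McSherry & Talwar (2007), also used by Borgs et al. (2018).

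## B. Proofs

We use Kantorovich–Rubinstein duality and the following theorem. Call a norm *smooth* if its square is $C^\infty$ with positive definite Hessian away from the origin. Every norm is a limit of smooth norms, uniformly on the unit sphere. A *ray* of a 1-Lipschitz function $\varphi$ is a maximal nondegenerate segment, possibly unbounded, along which $\varphi$ increases at unit rate.

**Needle decomposition** (Ohta, 2018, Theorem 1.1). *Let $\mathbb R^d$ carry a smooth norm and a nondegenerate Gaussian measure $m$, and let $\varphi$ be 1-Lipschitz. The points lying on more than one ray form a null set. On the set $\mathcal T$ of points lying on exactly one ray, there is a disintegration over rays,*
$$m|_{\mathcal T}=\int m_\gamma\,\mathfrak v(d\gamma).$$
*For $\mathfrak v$-almost every $\gamma$, the measure $m_\gamma$ is carried by $\gamma$ and has a log-concave density with respect to length.*

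This is the case $K=0$, $N=\infty$ of that theorem. Its curvature hypothesis holds because a normed space is flat and the Gaussian density is log-concave along lines.

### Proof of Lemma 3.1

The function $w$ is bounded and locally Lipschitz. Put
$$\psi=\min(H,\,2w/\kappa).$$
Then $\psi$ is nonnegative and locally Lipschitz. It tends to zero at both endpoints because $H$ does. We claim that
$$hw\le\kappa\psi-\psi'\quad\text{almost everywhere.}\tag{3}$$

On $\{H\le2w/\kappa\}$ we have $\psi=H$, so $\psi'=H'=-hw$ almost everywhere on this set. There (3) follows from $\psi\ge0$.

Now let $t$ be a differentiability point of $w$ in the open set $\{H>2w/\kappa\}$, and put $\ell=w'(t)/w(t)$. If $\ell>0$, log-concavity gives $w(s)\le w(t)e^{\ell(s-t)}$. Since $H(\alpha)=0$,
$$\frac{2w(t)}\kappa<H(t)=-\int_\alpha^thw\le\int_\alpha^tw\le\frac{w(t)}\ell .$$
So $\ell<\kappa/2$, which also holds when $\ell\le0$. At $t$ we therefore have
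$$\kappa\psi-\psi'=2w-2w'/\kappa\ge w\ge hw,$$
proving (3).

Multiply (3) by $u\ge0$ and integrate by parts over compact subintervals increasing to $(\alpha,\beta)$. The boundary terms vanish in the limit, since $u$ is bounded. Hence
$$\int huw\le\int(u'+\kappa u)\psi\le\frac2\kappa\int(u'+\kappa u)_+w.\qquad\square$$

### Proof of Lemma 3.2

Write $\mathcal E=(\|\nabla p\|_*-ap)_+$, and assume $\int\mathcal E\,d\mu<\infty$. We will use a compactness property of $\mathcal C_b$.

$(*)$ If $q_n\in\mathcal C_b$ have bounded integrals over a fixed bounded set of positive measure, then a subsequence converges locally uniformly to a member of $\mathcal C_b$.

Indeed, the inequality defining $\mathcal C_b$ makes such a sequence locally bounded and equicontinuous, so Arzelà–Ascoli applies.

*Step 1: reductions.* It suffices to prove the inequality, for finite measures, in the following special case:

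- the norm is smooth;
- $p$ is bounded below by a positive constant;
- $\mu=\rho\,m$, with $m$ Gaussian and $\rho$ log-concave, bounded and compactly supported.

To see this, choose smooth norms with $(1-\frac1n)\|\cdot\|\le\|\cdot\|_{(n)}\le\|\cdot\|$, and put
$$p_n=p+\tfrac1n,\qquad a_n=\frac a{1-1/n},\qquad\mu_n=e^{-\|x\|_2^2/n}\,\mathbf 1_{\{\|x\|_2\le n\}}\,\mu .$$
The cone for $\|\cdot\|_{(n)}$ is contained in $\mathcal C_b$, and its dual norm is at most $\|\cdot\|_*/(1-1/n)$. For large $n$, the special case thus gives $q_n\in\mathcal C_b$ with
$$\int|p_n-q_n|\,d\mu_n\le\frac{2}{(b-a_n)(1-1/n)}\int\mathcal E\,d\mu+\frac1n .$$
The measures $\mu_n$ increase to $\mu$, so $(*)$ and Fatou's lemma give the general case.

*Step 2: duality.* By $(*)$ and Fatou's lemma, the infimum $D$ in the lemma is attained at some $q\in\mathcal C_b$. A small positive constant approximates $p$ better than $0$ does. Hence $q\not\equiv0$, and $q=e^{b\varphi}$ with $\varphi$ 1-Lipschitz.

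Assume $D>0$. Separate the convex cone $\mathcal C_b$ from the open $L^1(\mu)$ ball of radius $D$ about $p$. This gives a Borel function $h$ with $|h|\le1$ such that
$$\int hp\,d\mu\ge D,\qquad\int h\tilde q\,d\mu\le0\quad\text{for all }\tilde q\in\mathcal C_b .$$
Then $D\le\int hp\,d\mu\le\int h(p-q)\,d\mu\le D$, and so
$$\int hp\,d\mu=D,\qquad\int hq\,d\mu=0 .$$

Let $\tilde\varphi$ be 1-Lipschitz. For $s\in[0,1]$, the function $e^{b((1-s)\varphi+s\tilde\varphi)}$ lies in $\mathcal C_b$. Its integral against $h\,d\mu$ is nonpositive and vanishes at $s=0$. Differentiating there gives $\int hq(\tilde\varphi-\varphi)\,d\mu\le0$.

Put $g=hq\rho$, a bounded function of compact support. We have shown that $\int g\,dm=0$, and that $\varphi$ maximizes $\int g\varphi\,dm$ among 1-Lipschitz functions.

*Step 3: localization.* Apply the needle decomposition to $\varphi$. Let $\pi$ be an optimal transport plan from $g_-m$ to $g_+m$ for the cost $\|x-x'\|$. By Kantorovich–Rubinstein duality,
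$$\varphi(x')-\varphi(x)=\|x'-x\|\quad\text{for $\pi$-almost every }(x,x').$$
The two marginals are mutually singular and absolutely continuous. So, $\pi$-almost everywhere, $x$ and $x'$ are distinct points of $\mathcal T$ on the same ray, with $\varphi(x')>\varphi(x)$. In particular, $g=0$ almost everywhere outside $\mathcal T$.

Take a measurable family $\mathcal A$ of rays and $c\in\mathbb Q\cup\{-\infty\}$. Let $E$ be the set of points of $\mathcal T$ that lie on a ray of $\mathcal A$ and have $\varphi>c$. For $\pi$-almost every pair, $x\in E$ implies $x'\in E$. Therefore
$$\int_Eg\,dm=\pi(x'\in E)-\pi(x\in E)\ge0,$$
with equality when $c=-\infty$. Since $\mathcal A$ is arbitrary, almost every ray satisfies
$$\int g\,dm_\gamma=0,\qquad\int_{\{\varphi>c\}}g\,dm_\gamma\ge0\tag{4}$$
for all rational $c$, and then for all real $c$ by continuity.

*Step 4: the estimate on a ray.* Parametrize such a ray by $t=\varphi$, so that it has unit speed and $q=e^{bt}$ along it. Let $w(t)$ be the density of $q\rho\,m_\gamma$. It is a product of log-concave functions and has bounded support. Rays on which $w$ vanishes almost everywhere contribute nothing. On the others, let $(\alpha,\beta)$ be the interior of $\{w>0\}$.

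The function $u=p/q$ is nonnegative and Lipschitz on $(\alpha,\beta)$. By Rademacher's theorem and the disintegration, for almost every ray, $p$ is differentiable at almost every point of this interval. At those points, with $\kappa=b-a$,
$$u'+\kappa u=\frac{\frac{d}{dt}p-ap}{q}\le\frac{\mathcal E}q .$$
By (4), Lemma 3.1 applies and gives
$$\int hp\rho\,dm_\gamma\le\frac2{b-a}\int\mathcal E\rho\,dm_\gamma .$$
Integrate over rays. Since $h\rho=0$ almost everywhere outside $\mathcal T$, the left side integrates to $\int hp\,d\mu=D$. The right side integrates to at most $\frac2{b-a}\int\mathcal E\,d\mu$. $\square$

### Proof of Theorem 3.3

We prove the general statement, since the first is the case $\omega=1$. Let $S$ denote the corresponding score, and assume $\mathbb E(S-a)_+<\infty$. Put $b=\epsilon/2$ and $P(x,y)=\omega(x)p(x,y)$, the density of $(X,Y)$ with respect to $\mu\otimes\nu$.

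A nonnegative function has zero gradient at every zero where it is differentiable. Hence $\mathcal E=(\|\nabla_xP\|_*-aP)_+$ satisfies
$$\iint\mathcal E\,d\mu\,d\nu=\mathbb E(S-a)_+ .$$

Choose positive functions $q_1,q_2,\dots\in\mathcal C_b\cap L^1(\mu)$ that are dense in this set for the $L^1(\mu)$ norm. Fix $\theta>0$ and a positive function $\tau$ with $\int\tau\,d\nu=\theta$. For almost every $y$, Lemma 3.2 gives a least index $j(y)$ with
$$\int|P(\cdot,y)-q_{j(y)}|\,d\mu\le\frac2{b-a}\int\mathcal E(\cdot,y)\,d\mu+\tau(y).$$
Set $j(y)=1$ on the remaining null set. Then $Q(x,y)=q_{j(y)}(x)$ is jointly measurable, and
$$\zeta:=\iint|P-Q|\,d\mu\,d\nu\le\frac{4\,\mathbb E(S-a)_+}{\epsilon-2a}+\theta .$$

Let $N(x)=\int Q(x,y)\,d\nu(y)>0$. This function is $\mu$-integrable and satisfies $N(x)\le e^{b\|x-x'\|}N(x')$, so it is finite everywhere. Let $\mathcal M'(x)$ have density $Q(x,\cdot)/N(x)$. Numerator and denominator both lie in $\mathcal C_b$, so $\mathcal M'$ is $\epsilon$-private.

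Finally, $\int P(x,y)\,d\nu(y)=\omega(x)$ gives $\int|N-\omega|\,d\mu\le\zeta$. Thus
$$\mathbb E\,\mathrm{TV}(\mathcal M(X),\mathcal M'(X))=\frac12\iint\Big|P-\frac{\omega Q}N\Big|\,d\mu\,d\nu\le\frac12\Big(\zeta+\int|N-\omega|\,d\mu\Big)\le\zeta .$$
Let $\theta\to0$. $\square$

### Proof of Theorem 3.4

*(i)* Rescaling the input, we may assume $a>1$ and $\epsilon<2$. Choose $\sigma$ so small that $\mathbb E|\sinh X_1|<a-1$. Let $\mathcal M_d$ output $(i,s)\in[d]\times\{\pm1\}$ with probability
$$p_x(i,s)=\frac{e^{sx_i}}{2\sum_j\cosh x_j}.$$
Its score, measured in $\ell_1$, satisfies
$$S\le1+\frac{\sum_j|\sinh X_j|}{\sum_j\cosh X_j}\le1+\frac1d\sum_j|\sinh X_j| .$$
The $L^1$ law of large numbers gives $\mathbb E(S-a)_+\to0$.

Suppose that, along a subsequence of dimensions, there are $\epsilon$-private mechanisms $q_x$ with $\mathbb E\,\mathrm{TV}(p_X,q_X)\to0$. Fix $t>0$. The single point $x+t\mathbf 1$ is at distance $t$ from every point $x+2te_i$. Privacy therefore gives
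$$\sum_iq_{x+2te_i}(i,+)\le e^{\epsilon t}\sum_iq_{x+t\mathbf 1}(i,+)\le e^{\epsilon t}.$$

Let $L$ be the likelihood ratio of $N(2t,\sigma^2)$ to $N(0,\sigma^2)$, and let $L_K=\min(L,K)$. Taking expectations and changing variables,
$$e^{\epsilon t}\ge\mathbb E\sum_iL(X_i)\,q_X(i,+)\ge\mathbb E\sum_iL_K(X_i)\,p_X(i,+)-K\,\mathbb E\,\mathrm{TV}(p_X,q_X).$$
The last sum is bounded by $K$. By the law of large numbers it converges in probability to $\mathbb E[L_K(X_1)e^{X_1}]/(2\,\mathbb Ee^{X_1})$. Letting $d\to\infty$ and then $K\to\infty$ yields
$$e^{\epsilon t}\ge\frac{\mathbb E\,e^{X_1+2t}}{2\,\mathbb E\,e^{X_1}}=\frac{e^{2t}}2 .$$
This is false for large $t$, a contradiction.

*(ii) and (iii)* Let $\mathcal M(x)$ be a bit whose mean is $0$ for $x\le-\theta$, is $1$ for $x\ge\theta$, and is linear in between. Let $q(x)$ be the mean of an $\epsilon$-private bit. For $x\ge\theta$, the total variation errors at $x$ and $-x$ sum to
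$$1-q(x)+q(-x)\ge1-q(x)+e^{-2\epsilon x}q(x)\ge e^{-2\epsilon x}.$$

If $X$ is uniform on $[-1,1]$, then $\mathbb ES=1$ and $D_\epsilon\ge\frac12\int_\theta^1e^{-2\epsilon x}dx$. For $\epsilon\ge1$ and small $\theta$, this exceeds $1/(5\epsilon)$.

If $X$ is uniform on $\{\theta\le|x|\le2\theta\}$, then $S=0$ almost surely and $D_\epsilon\ge e^{-4\epsilon\theta}/2$. For small $\theta$, this exceeds $1/3$. $\square$

### Proof of Corollary 4.1

The density is proportional to $\exp(-\|y-f(x)\|_1/\lambda)$, so $\mathcal M$ is regular. Almost surely,
$$\nabla_x\log p(X,Y)=J_f(X)^\top\operatorname{sign}(Y-f(X))/\lambda .$$
The sign vector is uniform and independent of $X$, so $S$ has the law of $G/\lambda$. Apply (2) with $a=0$, and with $a=\Delta/\lambda=\epsilon/4$. $\square$

### Proof of Corollary 4.2

*Upper bound.* Let $c$ have robust error $\eta$ at radius $r$. Let $A_k$ be the closed set of points whose open $r$-ball is labeled entirely $k$. Then $\mathbb P(X\notin A_C)=\eta$, and distinct sets $A_k$ are at distance at least $2r$. The functions
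$$\phi_k(x)=\big(1-\operatorname{dist}(x,A_k)/r\big)_+$$
are therefore positive on disjoint sets. Here $\phi_k=0$ if $A_k$ is empty.

Let $\mathcal M(x)$ output $k$ with probability $\phi_k(x)$, and a symbol $\perp$ with the remaining probability $\phi_\perp(x)$. This mechanism is regular and has error at most $\eta$.

Almost everywhere, $\|\nabla\phi_k\|_*\le1/r$, and $\nabla\phi_k$ vanishes outside $\{0<\phi_k<1\}$. These sets are disjoint and avoid $\bigcup_lA_l$, so their union has probability at most $\eta$. Since $\nabla\phi_\perp=-\sum_k\nabla\phi_k$,
$$\mathbb ES=\int\Big(\sum_k\|\nabla\phi_k\|_*+\|\nabla\phi_\perp\|_*\Big)d\mu\le\frac{2\eta}r .$$
Apply Theorem 3.3, and replace $\perp$ by an arbitrary label. This gives $\mathrm{Priv}(\epsilon)\le\eta+8\eta/(\epsilon r)$.

*Lower bounds.* Given a private classifier $\mathcal M$, let $c(x)$ be its most likely label. Put $U=\mathbb P(\mathcal M(X)\ne C\mid X,C)$, so that $\mathbb EU$ is its error.

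Suppose $\mathcal M$ is $\epsilon$-private and $U<1/(1+e^{2\epsilon r})$. At any point within distance $r$ of $X$, the label $C$ has probability at least $e^{-\epsilon r}(1-U)$. The other labels together have probability at most $e^{\epsilon r}U$, which is smaller. So $c=C$ on that ball, and Markov's inequality gives $\mathrm{Rob}(r)\le(1+e^{2\epsilon r})\,\mathbb EU$.

Suppose instead that $\mathcal M$ is $(1,1/4,R)$-semantic neighborhood private and $U<1/(4e)$. Within distance $R$ of $X$, the wrong labels have probability at most $eU+1/4<1/2$. Thus $\mathrm{Rob}(R)\le4e\,\mathbb EU$. The upper bound then gives $\mathrm{Priv}(1/R)\le36e\,\mathbb EU\le100\,\mathbb EU$. $\square$

### Proof of Corollary 4.3

The joint density is the product of the conditional densities $p_j$, so $\mathcal M$ is regular and $S=\|\sum_j\nabla_x\log p_j\|_2$. Each term has norm at most $\epsilon_0$.

Each term also has mean zero given $X$ and the earlier outputs. This follows by differentiating $\int p_j=1$. Differentiation under the integral is justified because difference quotients over steps of length at most 1 are bounded by $\epsilon_0e^{\epsilon_0}p_j$.

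Put $s=\epsilon_0\sqrt T$. By Pinelis (1994, Theorem 3.5), a sum of $T$ Hilbert space martingale differences bounded by $\epsilon_0$ has norm at least $t$ with probability at most $2e^{-t^2/(2s^2)}$. With $a=s\sqrt{2\ln(1/\eta)}$,
$$\mathbb E(S-a)_+\le\int_a^\infty2e^{-t^2/(2s^2)}dt\le\frac{2s^2\eta}a .$$
Since $\epsilon=4a$ and $a^2\ge4s^2$, inequality (2) gives $D_\epsilon\le4s^2\eta/a^2\le\eta$. $\square$

### Proof of Corollary 4.4

Let $\nu$ be the law of $f(\sigma Z)$, and let $K_y$ be the conditional law of $\sigma Z$ given $f(\sigma Z)=y$. By the Gaussian change of measure, $\mathcal M(x)$ has $\nu$-density
$$p(x,y)=\int\exp\Big(\frac{\langle x,z\rangle}{\sigma^2}-\frac{\|x\|_2^2}{2\sigma^2}\Big)K_y(dz).$$
For almost every $y$, the measure $K_y$ has all exponential moments. Redefine it as a point mass on the remaining null set. Then $p$ is smooth in $x$, so $\mathcal M$ is regular. Differentiating and using Bayes' rule gives
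$$\nabla_x\log p(X,Y)=\mathbb E[Z\mid X,Y]/\sigma .$$
Optimizing $v$ pointwise gives $\mathrm{Adv}=\mathbb E\,\|\mathbb E[Z\mid X,Y]\|_*=\sigma\,\mathbb ES$. The first claim now follows from Theorem 3.3, and the second from $S\le\epsilon$. $\square$

## C. Discussion

**How should $\Delta$ be chosen?** For a tolerance $\eta$, take the smallest $\Delta$ with $2\,\mathbb E(G/\Delta-1)_+\le\eta$. It should be chosen on public samples and checked on fresh ones.

**What if the data model is wrong?** The repaired mechanism still satisfies (1). If the true law has density at most $K$ with respect to $\mu$, the average error of the repair grows by at most a factor of $K$. Alternatively, the second part of Theorem 3.3 can be applied to the true law, although its extra term may be large for strongly clustered data.

**Limitations:**

i) We prove that the repaired mechanism exists, but give no efficient sampler for it. The unmodified mechanism has a guarantee only on most inputs, and the certificate does not identify them.

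ii) Corollary 4.4 concerns the optimal adversary. A trained proxy gives only a lower bound on $\mathrm{Adv}$.

iii) As in the source paper, the guarantee is meaningful only to the extent that the norm on embeddings reflects semantic similarity.

iv) For approximate privacy in the Euclidean norm, it remains open whether the trace of the Fisher information can be replaced by its operator norm.
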